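# No Spectral Parameter θ ≥ 1 Accelerates the JYJLL Conjugate Gradient Method under Worst-Case Wolfe Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** The spectral conjugate gradient method of Jian, Yang, Jiang, Liu and Liu (JYJLL) uses a spectral parameter $\theta_k\ge1$ and a conjugate parameter whose denominator is the larger of the Fletcher–Reeves and Dai–Yuan denominators. Its authors proved global convergence and asked for new choices of both parameters. We determine what such a redesign can achieve on strictly convex quadratics with condition number $\kappa$, provided that $\theta_k\ge1$, the denominator is kept, and the numerator lies in $[0,\|g_k\|^2]$. First, for fixed Wolfe parameters with $\delta<1/2$ and for large $\kappa$, every such method has worst-case complexity $\Theta(\kappa\log(1/\epsilon))$. The lower bound uses one two-dimensional problem and one periodic sequence of relative steps, and it holds even if the parameters are chosen with full knowledge of both. Second, we consider all rules that are continuous in the iteration history and that take $\theta_k=1$ and the numerator $\|g_k\|^2$ after an exact search. For a strong Wolfe tolerance $\sigma\le1/3$, the best worst-case complexity among these rules is $\Theta((\sqrt\kappa+\sigma\kappa)\log(1/\epsilon))$, with absolute constants, and the JYJLL rule attains it.

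**Keywords:** unconstrained optimization; spectral conjugate gradient method; Wolfe line search; lower bound; iteration complexity

## 1. Introduction

Conjugate gradient methods (CGMs) store only a few vectors, which makes them a standard tool for the large-scale problem

$$\min\{f(x)\mid x\in R^n\}.\tag{1}$$

Write $g_k=\nabla f(x_k)$ and $f_k=f(x_k)$. A spectral conjugate gradient method (SCGM), in the sense of Birgin and Martínez [1], iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge2).\tag{2}$$

Given $0<\delta<\sigma<1$, the steplength is usually required to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{3}$$

or the strong Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{4}$$

The Fletcher–Reeves (FR) method [2] and the Dai–Yuan (DY) method [3] take $\theta_k=1$ and

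$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

Jian, Han and Jiang [4] used the larger of these two denominators. Building on that idea, Jian et al. [5] proposed the JYJLL method,

$$\theta_k=1+\frac{|g_k^Td_{k-1}|}{-g_{k-1}^Td_{k-1}},\qquad \beta_k=\frac{\|g_k\|^2-(g_k^Td_{k-1})^2/\|d_{k-1}\|^2}{\max\{\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1})\}}.\tag{5}$$

They proved descent for arbitrary steplengths. They also proved $\liminf\|g_k\|=0$ under (3), for a Lipschitz gradient and a bounded level set. Their motivation was that $\theta_k>1$ strengthens descent, and they closed by asking for other spectral parameters above one and other conjugate parameters.

These questions lead to the class

$$\theta_k\ge1,\qquad \beta_k=\frac{s_k\|g_k\|^2}{\max\{\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1})\}},\qquad 0\le s_k\le1,\tag{6}$$

which contains the methods of References [4,5]. On a strictly convex quadratic with condition number $\kappa$, exact searches turn (5) into the linear CGM [6]. That method reduces the error by a factor $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations, whereas steepest descent needs order $\kappa\log(1/\epsilon)$. We ask whether any choice in (6) keeps this advantage under (3) or (4).

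It is well known that the advantage is fragile. Crowder and Wolfe [7] and Powell [8] showed how a wrong starting direction slows CGMs on quadratics. Lenard [9] gave conditions on line search errors under which restarted methods retain $n$-step quadratic convergence. Karimi and Vavasis [10], following Nemirovsky and Yudin [11], recovered the $\sqrt\kappa$ bound by adding subspace minimizations. Das Gupta et al. [12] studied the FR and Polak–Ribière–Polyak methods with exact searches on smooth strongly convex functions, and found examples on which a few iterations do no better than steepest descent. We know of no published bound in terms of $\kappa$ for (5), or for the class (6), under Wolfe steps.

We prove three results for strictly convex quadratics.

- Every method in (6) needs at most $O(\kappa\log(1/\epsilon))$ iterations, for fixed $\delta$ and $\sigma$ (Theorem 1).
- For fixed $\delta<1/2$ and $\sigma$, and large $\kappa$, no method in (6) improves this order in the worst case (Theorem 2). Nothing is assumed about how $\theta_k$ and $s_k$ are chosen.
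- Suppose that $(\theta_k,s_k)$ is any continuous function of the history that equals $(1,1)$ after an exact search. Under (4) with $\sigma\le1/3$, the method then needs $\Omega((\sqrt\kappa+\sigma\kappa)\log(1/\epsilon))$ iterations in the worst case (Theorem 3). The constant is absolute, and (5) attains this order.

## 2. Algorithm and the Descent Property

The methods under study have the following form.

**Algorithm 1: SCGM with the hybrid denominator**

**Step 0.** Choose $x_1$, and put $d_1=-g_1$ and $k=1$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Receive $\alpha_k>0$ from the line search, and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** Choose $\theta_{k+1}\ge1$ and $s_{k+1}\in[0,1]$, and form $d_{k+1}$ by (2) and (6).

**Step 4.** Increase $k$ by one and return to Step 1.

We call a rule for Step 3 *regular* if it has two properties:

- In each dimension and for each $k$, the pair $(\theta_k,s_k)$ is a continuous function of the history $(x_j,g_j)_{j\le k}$ with nonzero gradients.
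- $(\theta_k,s_k)=(1,1)$ whenever $g_k^Td_{k-1}=0$.

The JYJLL rule is regular. A regular rule may have unlimited memory and may be tuned to $\kappa$, $\sigma$ and $\epsilon$.

For indices with $g_k\ne0$, put

$$u_k=\frac{d_k}{-g_k^Td_k},\qquad r_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad \rho_k=\beta_k\frac{g_{k-1}^Td_{k-1}}{g_k^Td_k},\qquad z_k=\rho_kr_k,$$

with $r_1=\rho_1=z_1=0$. The normalization $u_k$ goes back to Reference [3]. We call $r_k$ the *residual* of the line search. Since $g_k^Tu_k=-1$ and $g_k^Tu_{k-1}=-r_k$, any descent directions of the form (2) satisfy

$$u_k=\rho_ku_{k-1}-(1-z_k)\frac{g_k}{\|g_k\|^2}.\tag{7}$$

The first assertion of the next lemma was proved for (5) in Reference [5]. Inequality (8) drives both our general upper bound and our general lower bound.

**Lemma 1.** *Algorithm 1 satisfies $g_k^Td_k<0$ and $0\le\rho_k\le1$. Moreover, for $k\ge2$,*

$$\rho_k\rho_{k-1}(1-r_{k-1})\le1-z_k,\tag{8}$$

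$$1-\rho_k\le(1-z_k)(1-s_k/\theta_k)+|r_k-z_{k-1}|.\tag{9}$$

**Proof.** Let $q_k=-g_k^Td_k/\|g_k\|^2$, so that $q_1=1$. Suppose that $q_{k-1}>0$, and put $b_k=\max\{1/q_{k-1},1-r_k\}$. The denominator in (6) equals $-b_kg_{k-1}^Td_{k-1}$. Hence

$$b_kq_k=\theta_kb_k+s_kr_k\ge(1-s_k)b_k+s_k>0,\qquad \rho_k=\frac{s_k}{b_kq_k},\qquad 1-z_k=\frac{\theta_k}{q_k}.\tag{10}$$

This proves the first assertion by induction. It also gives $\rho_kb_k\le1/q_k\le1-z_k$.

Consequently $\rho_{k-1}(1-r_{k-1})\le1/q_{k-1}\le b_k$, and multiplication by $\rho_k$ yields (8). Likewise $b_k\le1-r_k+|r_k-z_{k-1}|$, so

$$1-\rho_k=1-z_k-\rho_k(1-r_k)\le1-z_k-\rho_kb_k+|r_k-z_{k-1}|.$$

Since $\rho_kb_k=(1-z_k)s_k/\theta_k$, this is (9). □

## 3. Convergence Analysis

The following assumption is in force from now on.

**Assumption 1.** *$f(x)=\frac12(x-x^*)^TA(x-x^*)$, where $A$ is symmetric with eigenvalues in $[\mu,L]$, $\mu>0$, and $\kappa=L/\mu$.*

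For such a function, $\alpha_{k-1}$ is $1-r_k$ times the exact steplength. With $\lambda=-\alpha_{k-1}g_{k-1}^Td_{k-1}$, we have

$$x_k=x_{k-1}+\lambda u_{k-1},\qquad \lambda=\frac{1-r_k}{u_{k-1}^TAu_{k-1}},\qquad f_{k-1}-f_k=\frac{1+r_k}{2}\lambda.\tag{11}$$

Thus (3) means $2\delta-1\le r_k\le\sigma$, and (4) adds $r_k\ge-\sigma$.

The next lemma shows that line search errors cannot accumulate. Its proof follows two quantities that are conserved when $r_k=0$ and $\rho_k=1$. In that case the first conservation law is a form of the error propagation relations of Hestenes and Stiefel [6, Section 8].

**Lemma 2.** *If $|r_k|\le1$ for all $k$, then Algorithm 1 satisfies*

$$\|g_k\|^2\,u_k^TAu_k\le60L,\qquad f_k\|u_k\|^2\le30/\mu.$$

**Proof.** Take $x^*=0$. We treat two cases together:

(a) $P_k=\|g_k\|^2u_k^TAu_k/L$, $\ M_k=g_k^TAu_k/L$, and $\iota=-1$;

(b) $P_k=2\mu f_k\|u_k\|^2$, $\ M_k=\mu x_k^Tu_k$, and $\iota=1$.

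Define $\hat P_k$ and $\hat M_k$ by the same formulas with $u_{k-1}$ in place of $u_k$. In both cases, the Cauchy–Schwarz inequality gives $M_k^2\le P_k$, and (11) gives $0\le\hat M_k-M_{k-1}\le2$.

Computing $\|g_k\|^2-\|g_{k-1}\|^2$ in case (a), and $f_k-f_{k-1}$ in case (b), from (11), we get

$$\hat P_k=P_{k-1}+(1+\iota r_k)(M_{k-1}-\iota\hat M_k).$$

Next, take the inner product of $u_k-\rho_ku_{k-1}$ with $A(u_k+\rho_ku_{k-1})$ in case (a), and with $u_k+\rho_ku_{k-1}$ in case (b). By (7),

$$P_k=\rho_k^2\hat P_k-(1+\iota z_k)(M_k-\iota\rho_k\hat M_k).$$

Let $Q_k=P_k+(1+\iota z_k)M_k$ and $\zeta_k=z_k-\rho_kz_{k-1}$. Then $Q_1=0$, and the last two identities combine to give

$$Q_k=\rho_k^2Q_{k-1}+\iota\rho_k\big[\zeta_kM_{k-1}+(1-\rho_k)\hat M_k\big].\tag{12}$$

Inequality (8) says that $\zeta_k\le1-\rho_k\rho_{k-1}$. Therefore $|\zeta_k|\le2(1-\rho_k\rho_{k-1})-\zeta_k$. Fix $j$, and put $\Pi_k=\rho_{k+1}\cdots\rho_j$, with $\Pi_j=1$. Telescoping gives

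$$\sum_{k=2}^j\Pi_k|\zeta_k|\le2\sum_{k=2}^j(\Pi_k-\Pi_{k-2})-z_j\le5,$$

$$\sum_{k=2}^j\Pi_k^2\rho_k(1-\rho_k)\le\frac12\sum_{k=2}^j(\Pi_k^2-\Pi_{k-1}^2)\le\frac12.$$

Let $R=\max_{k\le N}\sqrt{P_k}$. For $j\le N$, unrolling (12) now yields $|Q_j|\le5R+(R+2)/2$. Hence $P_j\le|Q_j|+2R\le7.5R+1$. Thus $R^2\le7.5R+1$, which implies $R^2<60$. □

Based on Lemmas 1 and 2, we obtain the upper bounds. The final Cauchy–Schwarz step resembles the argument in References [10,11].

**Theorem 1.** *(i) If $|r_k|\le\eta<1$ for all $k$, then every run of Algorithm 1 satisfies*

$$f_{k+1}\le\Big(1-\frac{1-\eta^2}{60\kappa}\Big)f_k.$$

*(ii) Let $\beta_k$ be as in (5), let $\theta_k\ge1$ be arbitrary, and suppose that $|r_k|\le1/5$ for all $k$. If $f_{N+1}>0$, then*

$$N^2\le11250\,\kappa S(1+S+3V),$$

*where $S=\log(f_1/f_{N+1})$ and $V=\sum_{k=2}^N(\theta_k-1+|r_k-r_{k-1}|)$.*

**Proof.** By (11) and Lemma 2,

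$$f_k-f_{k+1}\ge\frac{1-r_{k+1}^2}{120L}\|g_k\|^2.\tag{13}$$

Since $\|g_k\|^2\ge2\mu f_k$, part (i) follows.

For part (ii), put $K=30/\mu$ and

$$w_k=f_k\|u_k\|^2\le K,\qquad T_k=f_k\|u_{k-1}\|^2,\qquad H_k=\frac{f_k}{\|g_k\|^2},\qquad D_k=(1-\rho_k)T_k,$$

with $T_1=D_1=0$. From (7),

$$w_k=\rho_k^2T_k+(1-z_k^2)H_k\ge T_k-2D_k+0.96H_k.\tag{14}$$

In particular, $T_k\le w_{k-1}\le T_{k-1}+H_{k-1}$. The numerator in (5) gives $(1-s_k)T_k=r_k^2H_k$. Also, (9) implies

$$1-\rho_k\le\tfrac65(1-s_k)+\tfrac65(\theta_k-1+|r_k-r_{k-1}|)+\tfrac15(1-\rho_{k-1}).$$

Multiplying by $T_k$, we obtain

$$D_k\le\tfrac6{125}H_k+\tfrac65K(\theta_k-1+|r_k-r_{k-1}|)+\tfrac15(D_{k-1}+H_{k-1}).$$

With sums over $1\le k\le N$, it follows that $\sum D_k\le0.31\sum H_k+1.5KV$.

Let $\xi_k=1-f_{k+1}/f_k$, so that $\sum\xi_k\le S$. Summing (14) gives

$$0.34\sum H_k-3KV\le\sum(w_k-T_k)=w_N+\sum_{k<N}\xi_kw_k\le K(1+S).$$

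Finally, (13) gives $H_k\xi_k\ge1/(125L)$. Therefore

$$\frac{N^2}{125L}\le\sum H_k\sum\xi_k\le3KS(1+S+3V),$$

which proves (ii). □

## 4. Lower Bound Results

Throughout this section, $C$ denotes a positive absolute constant whose value may change.

Both constructions maintain a zigzag between two eigenvectors, like that of steepest descent [13]. We first describe one iteration for the Hessian $\mathrm{diag}(\mu,1)$. Write $g_k=(g_k',g_k'')$ and $u_k=(u_k',u_k'')$, and put

$$\pi_k=\Big(\frac{g_k'}{g_k''}\Big)^2,\qquad l_k=-g_k'u_k',\qquad h_k=1-l_k,\qquad p_k=\frac{g_{k+1}'}{g_k'},\qquad y_k=-\frac{g_{k+1}''}{g_k''}.$$

We drop the index $k$, mark the index $k+1$ by $+$, and write $r=r_{k+1}$ and $\rho=\rho_{k+1}$. A step $\lambda u_k$ gives $1-p=\lambda\mu l/(g')^2$ and $1+y=\lambda h/(g'')^2$. Together with (7), this yields

$$yh=pl-r,\qquad \pi^+=\frac{\pi p^2}{y^2},\qquad l^+=\rho pl+(1-\rho r)\frac{\pi^+}{1+\pi^+}.\tag{15}$$

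If $l,h>0$, then $p<1$, and hence

$$0<1+y\le\frac{1-r}{h},\qquad 0<1-p=\frac{\mu(1+y)l}{h\pi}.\tag{16}$$

Convergence is therefore slow as long as $h$ and $\pi$ stay away from zero.

### 4.1. Arbitrary Parameters

**Theorem 2.** *For $0<\eta\le1/2$ there is a number $B$, with $1\le B\le\eta^{-C/\eta}$, that has the following property. Let $\kappa\ge10B$, $A=\mathrm{diag}(1/\kappa,1)$ and $g_1=(1,1)^T$. Let the steplengths be alternately $1+\eta$ and $1+\eta/2$ times the exact ones. Then, for every choice of the parameters in (6),*

$$f_{k+1}\ge\tfrac34(1-B/\kappa)^{2k}f_1\qquad\text{for all }k\ge1.$$

**Proof.** Here $\mu=1/\kappa$, $r_{2j}=-\eta$ and $r_{2j+1}=-\eta/2$ for $j\ge1$. By (8),

$$\rho_{2j}\rho_{2j+1}\le\frac{1+\eta/2}{1+\eta}\le1-\frac\eta3.\tag{17}$$

Define

$$Y=81\eta^{-6},\quad n_0=\lceil16/\eta\rceil,\quad \pi_*=\eta/200,\quad \pi_{\min}=\pi_*(2Y^2)^{-n_0},\quad B=Y^2/\pi_{\min}.$$

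We prove by induction that

$$\pi_{\min}\le\pi_k\le\frac1{2\eta},\qquad h_k\pi_k\le l_k,\qquad h_k\ge\frac{\eta^6}{54}.\tag{18}$$

This holds for $k=1$, where $\pi_1=1$ and $l_1=h_1=1/2$. Assume that it holds up to index $k$. The one-step estimates below then apply at every index up to $k$.

(a) *Upper bound for $\pi^+$.* By (16), $1+y\le Y$ and

$$1-p\le B\mu\le1/10.\tag{19}$$

By (15) and (18), $y\ge p\pi+\eta/2$, so $y^2\ge2p\pi\eta$. Therefore

$$\frac{\pi}{2Y^2}\le\pi^+\le\frac1{2\eta}.\tag{20}$$

(b) *Bounds for $h^+$.* Rearranging (15) gives

$$h^+(1+\pi^+)=1-\rho\Big[pl+\frac{\pi p^2h^2}{pl-r}\Big].$$

The bracket is positive, so $h^+\pi^+\le l^+$. Since $h\pi\le l$, the bracket is at most

$$l+h\frac{pl}{pl+\eta/2}\le l+\frac{h}{1+\eta/2}\le1-\frac{\eta h}{3}.$$

Using $1+\pi^+\le1/\eta$, we obtain

$$h^+\ge\max\{\eta(1-\rho),\ \eta^2h/3\}.$$

By (17), each pair $\{2j,2j+1\}$ contains an index $i$ with $\rho_i\le1-\eta/6$. Hence some $i\in\{k-1,k,k+1\}$ has $h_i\ge\eta^2/6$; for $k\le2$, take $i=1$. Thus $h_{k+1}\ge(\eta^2/6)(\eta^2/3)^2=\eta^6/54$.

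(c) *Lower bound for $\pi^+$.* Let $i\le k$ be the last index with $\pi_i>\pi_*$. If $k-i<n_0$, then (20) gives $\pi_{k+1}\ge\pi_{\min}$.

Otherwise, use $l_j\le\rho_jl_{j-1}+1.5\pi_*$ for $i<j\le k$, which follows from (15). By (17), a product of $m$ consecutive factors $\rho_j$ is at most $\exp(-\eta(m-2)/6)$. These bounds sum to at most $8/\eta$ over $m\ge0$. Hence

$$l_k\le\exp(-2.5)+12\pi_*/\eta<1/5.$$

Then $p(h-l)\ge0.54>-r$, so $y\le p$ by (15). It follows that $\pi_{k+1}\ge\pi_k\ge\pi_{\min}$.

This proves (18), and with it (19), for all $k$. Therefore $2f_{k+1}\ge\kappa(g_{k+1}')^2\ge\kappa(1-B/\kappa)^{2k}$, while $2f_1=\kappa+1$. □

### 4.2. Regular Rules

Under (4), Theorem 2 requires $\eta\le\sigma$, and its constant deteriorates quickly as $\sigma\to0$. For regular rules, a different construction gives the sharp dependence.

**Theorem 3.** *Let a regular rule be given, and let $0<\sigma\le1/3$, $\kappa\ge2$ and $N\ge1$. There are a quadratic with condition number at most $\kappa$ and a run of Algorithm 1 with $0\le r_k\le\sigma$ such that*

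$$f_{k+1}\ge\frac34\exp\Big(-\frac{Ck}{\sqrt\kappa+\sigma\kappa}\Big)f_1\qquad(1\le k\le N).$$

*The constant $C$ is absolute. The dimension may depend on $N$ and $\kappa$.*

The proof has three parts. We first embed a planar iteration in a larger problem, which shrinks its residuals. We then show that the line search can dictate the value of $\rho_k$ chosen by the rule. Finally, we use this control to stabilize the zigzag.

**Planar moves.** Let $\tilde A=\mathrm{diag}(\mu,1)$, $\tilde v_1=-\tilde g_1$ and $\tilde W_k=-\tilde g_k^T\tilde v_k$. For $0\le t<1$ and $\tau\ge0$, the *move* $(t,\tau)$ at index $k$ is

$$\tilde g_{k+1}=\tilde g_k+a_k\tilde A\tilde v_k,\qquad a_k=\frac{(1-t)\tilde W_k}{\tilde v_k^T\tilde A\tilde v_k},$$

$$\tilde v_{k+1}=-\tilde g_{k+1}+\gamma_{k+1}\tilde v_k,\qquad \gamma_{k+1}=\frac{\|\tilde g_{k+1}\|^2}{(1+\tau-t)\tilde W_k}.$$

We use only moves with $\tilde g_{k+1}\ne0$. Then $\tilde W_{k+1}=(1+\tau)\gamma_{k+1}\tilde W_k>0$. Hence the planar sequence obeys (15) and (16) with $r=t$ and $\rho=1/(1+\tau)$. From now on, the symbols $g',g'',\pi,l,h,p,y$ refer to this sequence.

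**The lift.** Fix $m$, perform $m-1$ moves, and set $a_m=1$. We use the classical construction of a tridiagonal matrix from conjugate gradient coefficients; see References [6,14]. Let $\Gamma_k=\gamma_2\cdots\gamma_k$, with $\Gamma_1=1$, and let $e_1,\dots,e_m$ be the standard basis of $R^m$. Put

$$\bar g_k=\sqrt{\Gamma_k}\,e_k,\qquad \bar g_{m+1}=0,\qquad \bar v_k=-\sum_{j\le k}\frac{\Gamma_k}{\Gamma_j}\bar g_j,\qquad \Delta_k=\bar g_{k+1}-\bar g_k.$$

The product $\bar g_j^T\bar v_k$ equals $-\Gamma_k$ for $j\le k$ and zero otherwise. Thus $\Delta_j^T\bar v_k$ equals $\Gamma_k$ for $j=k$ and zero otherwise. It follows that the matrices

$$J=\sum_{k=1}^m\frac{\Delta_k\Delta_k^T}{a_k\Gamma_k},\qquad J^{-1}=\sum_{k=1}^m\frac{a_k}{\Gamma_k}\bar v_k\bar v_k^T\tag{21}$$

are positive definite and mutually inverse, and that $a_kJ\bar v_k=\Delta_k$.

Set $A=\tilde A\oplus J$, $g_k=(\tilde g_k,\bar g_k)$ and $v_k=(\tilde v_k,\bar v_k)$. Let $x_1=0$, $x_{k+1}=x_k+a_kv_k$ and $x^*=-A^{-1}g_1$. Then $g_k=\nabla f(x_k)$ for $k\le m$, and $v_k=-g_k+\gamma_kv_{k-1}$. We call this sequence the *lift*.

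Write $W_k=-g_k^Tv_k=\tilde W_k+\Gamma_k$ and $\Omega_k=\tilde W_k/W_k$. For the lifted directions, a move $(t,\tau)$ gives

$$r_{k+1}=\Omega_kt,\qquad \frac1{\rho_{k+1}}=\frac{W_{k+1}/\Gamma_{k+1}}{W_k/\Gamma_k}=1+\Omega_k\tau,\qquad \Omega_{k+1}=\frac{(1+\tau)\Omega_k}{1+\Omega_k\tau}.\tag{22}$$

The lifted history up to index $k$ does not depend on later moves. Every such partial history comes from a strictly convex quadratic, as one sees by setting the remaining $a_j$ and $\gamma_j$ equal to one in (21).

**Lemma 3.** *Suppose that the lift up to index $k\le m-2$ is a run of a regular rule, with $d_k=v_k$ and $q_k=1$. Let $0<\bar t<1$, and let $\psi:[0,\bar t]\to(0,\bar t]$ be continuous. Assume that, for all $t\in[0,\bar t]$, the move $(t,\psi(t))$ followed by $(0,0)$ produces nonzero planar gradients. Then for some $t\le\psi(t)$ these two moves continue the run, with $d_{k+2}=v_{k+2}$ and $q_{k+2}=1$.*

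**Proof.** After the move $(t,\psi(t))$, the pair $(x_{k+1},g_{k+1})$ is continuous in $t$. So is the response $(\theta,s)$ of the rule. Since $q_k=1$ and $r_{k+1}\ge0$, we have $b_{k+1}=1$. By (10), the rule's value of $\rho_{k+1}$ is

$$\varrho(t)=\frac{s}{\theta+s\Omega_kt}\le\frac1{1+\Omega_kt},\qquad\text{with }\varrho(0)=1.$$

The continuous function $\varrho(t)-1/(1+\Omega_k\psi(t))$ is positive at $0$ and nonpositive at $\bar t$. It therefore has a zero, and any zero satisfies $t\le\psi(t)$.

At such a zero, (7) and (22) show that $d_{k+1}$ is a positive multiple of $v_{k+1}$. Moreover, $q_{k+1}=\theta+s\Omega_kt\ge1$. The next move is an exact search, so regularity and (10) give $b_{k+2}=q_{k+2}=\rho_{k+2}=1$. This agrees with the lift and gives $d_{k+2}=v_{k+2}$. □

We write $a\asymp b$ when $a/b$ lies between two positive absolute constants.

**Lemma 4.** *There is an absolute constant $\nu\in(0,1)$ with the following property. Let a regular rule be given, let $0<\sigma\le1/3$ and $0<\mu\le\nu^3\sigma^2$, and let $m\ge5$ be odd. Then some lift is a run of the rule with $0\le r_k\le\sigma$, and it satisfies*

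$$\|\tilde g_1\|^2\asymp(g_1')^2\asymp\sigma,\qquad a_k\asymp1,\qquad p_k\ge1-\frac{C\mu}{\sigma},\qquad \frac{\Gamma_k}{\Gamma_j}\le C\exp\Big(-\frac{\sigma(k-j)}{C}\Big)\quad(j\le k).$$

**Proof.** We take $\nu$ sufficiently small. Until it is fixed, all implied constants are independent of $\nu$. Choose $\tilde g_1$ so that $\pi_1=1/\nu$ and $\Omega_1=\sigma$.

We apply Lemma 3 at $k=1,3,\dots,m-2$. The estimates for $p$ below hold for every trial value of $t$ and give $p>0$, so the planar gradients never vanish.

(a) *The first pair of moves.* Take $\psi\equiv\bar t=1/3$. Here $l_1=1/(1+\nu)$ and $h_1=\nu/(1+\nu)$. From (15) and (16),

$$p_1=1-O(\nu),\qquad y_1\asymp1/\nu,\qquad \pi_2\asymp\nu,\qquad l_2=3/4+O(\nu).$$

The exact move then has $p_2=1-O(\nu)$ and $y_2=3+O(\nu)$. Thus $\pi_3\asymp\nu$ and $l_3=3/4+O(\nu)$.

(b) *The second pair.* Take $\bar t=3/5$. For $t\in[0,\bar t]$ we have $p_3=1-O(\nu)$, $y_3\asymp1$ and $\pi_4\asymp\nu$, and none of these depends on $\tau$. With $\hat\pi=\pi_4/(1+\pi_4)$, define

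$$\psi(t)=\frac{p_3l_3-t\hat\pi}{1/2-\hat\pi}-1=\frac12+O(\nu).$$

By (15), this choice makes $l_4=1/2$. The exact move then has $y_4=p_4=1-O(\nu^2)$. Hence $\pi_5=\pi_4$ and $2l_5-1=(2+O(\nu))\pi_5$.

By (22), the lifted residuals satisfy $r_2\le\sigma/3$ and $r_4\le\frac35\cdot\frac43\sigma<\sigma$. Also $\Omega_5\asymp\sigma$.

(c) *All later pairs.* Put $G=\exp(-2)\,\Omega_5\pi_5\asymp\nu\sigma$. For odd $k\ge5$, define

$$X_k=\log\frac{\Omega_k\pi_k}{G},\qquad \chi_k=\frac{2l_k-1}{\pi_k}.$$

We maintain

$$0\le X_k\le4,\qquad |\chi_k-X_k|\le0.1.\tag{23}$$

This holds for $k=5$. Assume it at $k$, and drop that index. Since $\sigma\le\Omega\le1$, we have $G\le\pi=O(\nu)$ and $\mu/\pi=O(\nu\pi)$.

Apply Lemma 3 with

$$\psi\equiv\bar t=c_0\pi,\qquad c_0=4+\chi-X\in[3.9,4.1].$$

Write $t=c_1\pi$, where $0\le c_1\le c_0$. The lifted residual is at most $4.1\,\Omega\pi=O(\nu\sigma)$, and hence at most $\sigma$.

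By (15) and (16), the first move has $p_k=1-O(\nu\pi)$ and

$$y_k=1+2(\chi-c_1)\pi+O(\nu\pi),\qquad 2l_{k+1}-1=(\chi+2-c_0)\pi+O(\nu\pi).$$

In particular, $\pi_{k+1}=(1+O(\nu))\pi$. Since $\chi+2-c_0=X-2$, the exact move has $p_{k+1}=1-O(\nu\pi)$ and

$$y_{k+1}=1+2(X-2)\pi+O(\nu\pi),\qquad 2l_{k+2}-1=X\pi+O(\nu\pi).$$

By (22), $\log\Omega$ increases over the pair by $c_2\pi$, with $0\le c_2\le c_0$. Using $\pi^+=\pi p^2/y^2$ twice, we find

$$X_{k+2}=(1-8\pi)X+\pi\big[8-4(\chi-X)+4c_1+c_2+O(\nu)\big].$$

Apart from its error term, the bracket lies in $[7.6,28.9]$. For small $\nu$ it therefore lies in $[0,32]$, and $8\pi\le1$. Thus $0\le X_{k+2}\le4$. Furthermore, $\chi_{k+2}=X+O(\nu)=X_{k+2}+O(\nu)$. The implied constants depend only on the bounds in (23), so one small $\nu$ preserves (23) for all $k$.

(d) *The stated estimates.* Fix this $\nu$. At every index of the construction we now have

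$$h_k\asymp1,\qquad y_k\asymp1,\qquad \pi_k\le C,\qquad \Omega_k\pi_k\asymp\sigma,\qquad 0<p_k<1.$$

Every move has $t\le\tau\le1$, so $\tilde W_k\asymp\|\tilde g_k\|^2\asymp(g_k'')^2$. Hence $a_k=(1+y_k)(g_k'')^2/(h_k\tilde W_k)\asymp1$. The bound on $p_k$ follows from (16), and the estimates for $\tilde g_1$ follow from its choice.

Finally, $W_k=\tilde W_k/\Omega_k\asymp(g_k')^2/\sigma$ and $|g_k'|$ decreases, so $W_k\le CW_j$ for $j\le k$. By (22), $W_k/\Gamma_k$ never decreases, and it grows by a factor of at least $1+\sigma/C$ in each pair of moves. This gives the bound on $\Gamma_k/\Gamma_j$. □

**Proof of Theorem 3.** Consider the lift of Lemma 4 with $m>N$. By (21), $J=EE^T$, where $E$ is bidiagonal with nonzero entries $-1/\sqrt{a_k}$ and $\sqrt{\gamma_{k+1}/a_k}$. These entries are bounded.

Similarly, $J^{-1}=FF^T$, where $|F_{jk}|=\sqrt{a_k\Gamma_k/\Gamma_j}$ for $j\le k$ and $F_{jk}=0$ otherwise. The absolute row and column sums of $F$ are at most $C/\sigma$. Therefore, for an absolute constant $C_1\ge1$,

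$$\|J\|\le C_1,\qquad \|J^{-1}\|\le C_1/\sigma^2,\qquad (J^{-1})_{11}=\sum_ka_k\Gamma_k\le C_1/\sigma.$$

Let $C_2\ge1$ be a sufficiently large absolute constant. There are two cases.

(a) Suppose that $\sigma^2\kappa\ge C_2$, and take $\mu=C_1/\kappa$. Then $\mu\le\min\{\nu^3,1/C_1\}\sigma^2$. Hence Lemma 4 applies, and the eigenvalues of $A$ lie in $[\mu,C_1]$. Since $(g_1')^2\asymp\sigma$, for large $C_2$ we have

$$2f_1=\frac{(g_1')^2}{\mu}+(g_1'')^2+(J^{-1})_{11}\le\frac43\cdot\frac{(g_1')^2}{\mu}.$$

On the other hand,

$$2f_{k+1}\ge\frac{(g_{k+1}')^2}{\mu}\ge\frac{(g_1')^2}{\mu}\exp\Big(-\frac{Ck}{\sigma\kappa}\Big).$$

As $\sigma\kappa\ge\sqrt\kappa$, the assertion follows.

(b) Suppose that $\sigma^2\kappa<C_2$. Then $\sqrt\kappa+\sigma\kappa\le C\sqrt\kappa$, and the classical Krylov lower bound [11] suffices. For completeness, take $A=J$ alone, with $a_k=1$ and

$$\gamma_k=\gamma=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$

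The singular values of $E$ lie in $[1-\sqrt\gamma,1+\sqrt\gamma]$, so the condition number is at most $\kappa$. With exact searches, every regular rule generates $\bar g_k$ and $\bar v_k$. By (21), $2f_{k+1}=\sum_{j=k+1}^m\gamma^{j-1}$. For large $m$ and all $k\le N$, this gives $f_{k+1}\ge\frac34\gamma^kf_1$. Finally, $\log(1/\gamma)\le14/\sqrt\kappa$ for $\kappa\ge2$. □

## 5. Discussion of Results

For a given method and line search conditions, let $\mathcal N$ be the worst-case number of iterations needed to reach $f_k\le\epsilon f_1$. The worst case is taken over all dimensions, all quadratics with condition number at most $\kappa$, all starting points and all admissible steplengths.

**Corollary 1.** *Let $0<\epsilon\le1/2$.*

*(i) Fix $0<\delta<\sigma<1$ with $\delta<1/2$, and use (3) or (4). For $\kappa\ge\kappa_0(\delta,\sigma)$, every method in (6) has*

$$\mathcal N=\Theta(\kappa\log(1/\epsilon)),$$

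*with constants depending only on $\delta$ and $\sigma$.*

*(ii) Let $0<\delta<\sigma\le1/3$ and $\kappa\ge2$, and use (4). Then*

$$\min_{\text{regular rules}}\mathcal N\ \asymp\ \mathcal N_{\rm JYJLL}\ \asymp\ (\sqrt\kappa+\sigma\kappa)\log(1/\epsilon).$$

**Proof.** For both lower bounds, note that $\log(3/(4\epsilon))\ge\frac12\log(1/\epsilon)$.

For (i), apply Theorem 1(i) with $\eta=\max\{\sigma,1-2\delta\}$, and Theorem 2 with $\eta=\min\{1/2,\sigma,1-2\delta\}$.

For (ii), the steps in Theorem 3 satisfy (4), which gives the lower bound. If $\sigma>1/5$, the upper bound follows from Theorem 1(i). If $\sigma\le1/5$, the JYJLL rule has $V\le3\sigma N$ in Theorem 1(ii). As long as $f_{N+1}>\epsilon f_1$, we therefore have

$$N^2\le C\kappa\log^2(1/\epsilon)+C\sigma\kappa N\log(1/\epsilon),$$

and solving for $N$ completes the proof. □

Three features of these results deserve comment.

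(i) A larger $\theta_k$ makes $g_k^Td_k$ more negative, but the Wolfe conditions are insensitive to the scale of $d_k$. By (10), its effect on the current normalized direction is to lower $\rho_k$, so it acts as a partial restart.

(ii) The hybrid denominator forces such a partial restart whenever the residual rises. This keeps errors from accumulating in Lemma 2. It also lets the line search remove momentum in (17), whatever the spectral parameter does.

(iii) For $\eta\le1/5$, the alternation in Theorem 2 is necessary. Take $\theta_k\equiv1$, $\beta_k$ from (5), and a constant residual of size at most $1/5$. Then $V\le1/5$, and Theorem 1(ii) gives $O(\sqrt\kappa\log(1/\epsilon))$ iterations.

Strictly convex quadratics satisfy the assumptions of Reference [5], so the lower bounds limit any theorem proved under those assumptions. They concern everything that the Wolfe conditions permit. A particular line search, such as one that interpolates quadratics exactly, can do better. The upper bounds are proved only for quadratics.

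## 6. Conclusions

For fixed Wolfe parameters with $\delta<1/2$, the denominator of the JYJLL method determines its worst-case order on ill-conditioned quadratics. No spectral parameter $\theta_k\ge1$ and no numerator in $[0,\|g_k\|^2]$ changes that order. Among regular rules, the original choice is also optimal in its dependence on the strong Wolfe tolerance $\sigma\le1/3$, up to an absolute factor.

Two questions remain. The first is whether a rule that is not regular can improve the factor $\sigma$ in front of $\kappa$; for such rules, Theorem 2 guarantees only a factor of the form $\sigma^{C/\sigma}$. The second is how far Lemma 2 extends beyond quadratic objectives.
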